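# The Line Graph Budget: Message Bounds for Equivariant Pattern Counting via the Steiner Width

Claude

*Autonomous unpublished manuscript*

## Abstract

The Line Graph Aggregation Network (LGAN) exceeds ordinary message passing at a cost of $O(W)$ per layer, where $W=\sum_v(1+d_v)^2$ is essentially the size of the line graph. We ask how much more any architecture can count within this budget. We study equivariant networks that read one bit per edge and count homomorphisms from a fixed connected pattern into the selected subgraph. Their functions are arbitrary, their wiring may depend on the graph but not on the bits, and their cost is the number of messages. In this model, we prove unconditionally that cost $O(W)$ suffices exactly for the patterns with no $K_4$ minor and no induced cycle of length at least five. Every other pattern needs $\Omega(W^{5/4})$ messages in the worst case, and this gap is sharp. We then consider the budgets $\sum_v(1+d_v)^p$ of iterated line graphs. For every pattern, the optimal exponent $p$ lies between $\Omega(s/\log^2(2s))$ and $s$, where $s$ is a relaxation of connected treewidth that we call the Steiner width. Finally, we construct patterns for which $s/p$ is arbitrarily large.

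## Introduction

Graph Neural Networks (GNNs) are often compared by the patterns that they can count. Ordinary message passing counts homomorphisms from trees. The 2-dimensional Folklore Weisfeiler-Lehman (2-FWL) test counts those from all graphs of treewidth at most two (Dvořák 2010), but sends a cubic number of messages.

Du et al. (2025) proposed the LGAN as a local substitute for the 2-FWL. Each node aggregates over its own edges and over the edges between its neighbors, so a layer costs $O(m+\sum_v d_v^2)$.

This budget is not fully used. For instance, an 8-cycle and two disjoint 4-cycles are both 2-regular and triangle-free, so the LGAN cannot separate them. Yet 4-cycles can be counted within the same budget, by grouping the two-edge paths according to their ends. The same idea does not seem to reach 5-cycles. To show that no other idea does, one needs a lower bound that covers every architecture of the given cost.

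We prove such bounds for equivariant networks with one input bit per edge and input-independent wiring. All patterns are fixed and connected. We make **three contributions**.

1. **We determine exactly which patterns can be counted at the cost of the LGAN.** They are those with no $K_4$ minor and no induced cycle of length at least five. No further pattern becomes available at cost $o(W^{5/4})$, and the 5-cycle becomes available at cost $O(W^{5/4})$ (Theorem 3).
2. **We determine, up to logarithmic factors, the budget that every pattern needs.** The optimal exponent is within a factor $O(\log^2(2s))$ of the Steiner width $s$ (Theorem 4). Hence the budget of one fixed iterated line graph serves a class of patterns exactly when the class has bounded connected treewidth.
3. **We show that this factor cannot be made constant.** On suitable patterns, a network that combines several tree decompositions improves on the exponent $s$ by any prescribed factor (Theorem 5).

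## Preliminary Concepts

### The Basic Notations

Graphs are finite and simple. A *pattern* $F$ is a connected graph with at least one edge. A *host* $G$ has $n$ nodes, $m$ edges and degrees $d_v$. We write $\hom(F,G)$ for the number of edge-preserving maps $V(F)\to V(G)$. Logarithms are binary. Constants in cost bounds may depend on $F$.

### The Line Graph Budget

For real $p\ge0$, let
$$W_p(G)=\sum_{v}(1+d_v)^p,\qquad W=W_2 .$$
The line graph $L(G)$ has $m$ nodes and $\sum_v\binom{d_v}{2}$ edges, so $W=n+6m+2|E(L(G))|$. We use a weak form of an inequality of Sidorenko (1994).

**Lemma 1.** *If $T$ is a tree with at most $p$ edges, then $\hom(T,G)\le(p+1)W_p(G)$.*

*Proof.* Choose a node of $T$ whose image $v$ has the largest degree, and choose $v$. Proceeding outward, each other node has at most $d_v$ possible images. ∎

For a fixed integer $p\ge2$, the graphs $G,L(G),\dots,L^p(G)$ have $\Theta(W_p)$ nodes in total. For the upper bound, each of these nodes arises from a connected subgraph with at most $p$ edges, and Lemma 1 applies. For the lower bound, a node of degree $d\ge3$ gives a clique $K_d$ in $L(G)$. These cliques are edge-disjoint, and each produces $\Omega(d^p)$ nodes of $L^p(G)$.

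### The Equivariant Networks

An input on $G$ is a vector $x\in\{0,1\}^{E(G)}$, that is, one bit per node of $L(G)$. Let $G_x$ be the spanning subgraph formed by the edges with bit 1.

A *network on $G$* is a finite directed acyclic graph of *units* and tagged *wires*. It has one input unit per edge of $G$ and one output unit. Each non-input unit applies an arbitrary function to the multiset of pairs (tag, source value) on its incoming wires. The *cost* is the number of wires.

The network is *equivariant* if $\mathrm{Aut}(G)$ acts on it by automorphisms that preserve tags and functions, fix the output, and move the input units as they move the edges. The values of the units then satisfy
$$(\gamma g)(\gamma x)=g(x)\qquad(\gamma\in\mathrm{Aut}(G)).\tag{1}$$

Let $\mathrm{cost}_F(G)$ be the least cost of an equivariant network that outputs $\hom(F,G_x)$ for every $x$. The *exponent* of $F$ is
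$$p(F)=\inf\{p\ge0:\ \mathrm{cost}_F(G)=O(W_p(G))\}.$$

Depth, message size and preprocessing of $G$ are unrestricted. The edge bits prevent the preprocessing from simply storing the answer. An LGAN layer evaluated on $G_x$ fits the model at cost $O(W)$: we wire it on $G$ and let the bits switch messages off. Networks on node tuples, paths or subgraphs fit in the same way. The model excludes symmetry breaking, such as random node identifiers, and our lower bounds do not concern the running time of general algorithms.

### The Tree Decompositions

A *tree decomposition* of $F$ assigns node sets, called *bags*, to the nodes of a tree. Every edge must lie in a bag, and the bags containing any given node must form a nonempty subtree. The treewidth $\mathrm{tw}(F)$ is the least possible maximum bag size, minus one. We use two standard facts. Every clique lies in a bag. For every node set $U$, some bag $B$ is *balanced*, meaning that no component of $F-B$ contains more than half of $U$.

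Let $\mathrm{st}(B)$ be the least number of edges of a tree in $F$ containing $B$. We define the **Steiner width** by
$$\mathrm{sw}(F)=\min_{\text{tree decompositions}}\ \max_{\text{bags }B}\ \mathrm{st}(B).$$
It is at least the treewidth. It is at most the *connected treewidth* of Diestel and Müller (2018), for which the bags themselves must be connected.

We need two published results.

**Theorem 1 (Seymour and Thomas 1993).** *If $\mathrm{tw}(Q)\ge k-1$, then one can assign a component $\eta(Z)$ of $Q-Z$ to each node set $Z$ with $|Z|<k$, so that $Z\subseteq Z'$ implies $\eta(Z')\subseteq\eta(Z)$.*

**Theorem 2 (Filtser et al. 2024, Theorem 2).** *There are absolute constants $C,\gamma_0>0$ with the following property. For every graph of treewidth $t\ge1$ and every $D>0$, there is a random partition of its nodes into clusters of diameter at most $D$ in the graph metric, such that for each $0\le\gamma\le\gamma_0$, each ball of radius $\gamma D$ lies in one cluster with probability at least $e^{-C\gamma\log(2t)}$.*

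## Related Works

### The Efficient High-Order GNNs

Aggregation over the edges between neighbors also appears in the NC-GNN (Liu, Yu, and Ji 2024). Other local models count cactus graphs (Paolino et al. 2024), chordal graphs of treewidth two (Barceló et al. 2025), or short cycles through states on nearby pairs (Zhou et al. 2023). These works analyze particular architectures. We instead fix the cost and optimize over all equivariant architectures.

### The Lower Bounds for Pattern Counting

Our networks are symmetric circuits (Anderson and Dawar 2017) with arbitrary gates. Bhattacharyya (2026) also models invariant networks by symmetric circuits. The closest work is that of Dawar, Pago, and Seppelt (2026), who characterize the symmetric complexity of homomorphism polynomials by treewidth. Their inputs form a complete matrix, so sparsity plays no role. In particular, treewidth does not separate the 4-cycle from the 5-cycle.

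For sparse hosts, Bera et al. (2022) and Bringmann and Gorbachev (2025) classify patterns in terms of degeneracy or the number of edges, with lower bounds that rest on complexity hypotheses. Fan, Koutris, and Zhao (2024) obtain unconditional bounds for circuits restricted to semiring operations.

Our hosts use the embedding method of Marx (2013) and Fan, Koutris, and Zhao (2023). Our inputs use the parity construction of Cai, Fürer, and Immerman (1992), with a counting argument of Roberson (2022). We combine these tools to bound arbitrary equivariant messages, and we obtain embeddings for all patterns from partitions at several scales, in the spirit of Bartal (1996).

## The Proposed Constructions

This section gives one tool for upper bounds and one for lower bounds.

### The Counting Network

The first tool is the usual dynamic program (Díaz, Serna, and Thilikos 2002), written as a network.

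**Lemma 2.** *Fix a tree decomposition $(B_\tau)$ of $F$. For each $\tau$, let the table $\mathcal R_\tau$ be an $\mathrm{Aut}(G)$-invariant set of homomorphisms $F[B_\tau]\to G$, with invariant weights $\omega_\tau$ in a commutative ring. Then an equivariant network of cost $O(1+\sum_\tau|\mathcal R_\tau|)$ computes*
$$\sum_\varphi\prod_\tau\omega_\tau(\varphi|_{B_\tau}),$$
*where $\varphi$ ranges over the homomorphisms $F\to G_x$ whose restrictions all lie in the tables.*

*Proof.* Root the decomposition. Give each entry $\rho\in\mathcal R_\tau$ a unit that multiplies $\omega_\tau(\rho)$, the bits of the edges used by $\rho$, and one sum for each child $\tau'$. This sum adds the units of the entries of $\mathcal R_{\tau'}$ that agree with $\rho$ on $B_\tau\cap B_{\tau'}$. Entries with the same restriction share the sum unit.

By induction, the unit of $\rho$ holds the total weight of its valid extensions to the bags below it. The output adds the root entries. Each entry has $O(1)$ incoming wires and at most one outgoing wire. Automorphisms act on the entries by composition. ∎

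For a bag $B$, take as its table all homomorphisms $F[B]\to G$ that extend to a fixed smallest tree containing $B$. Lemmas 1 and 2, with all weights equal to 1, give
$$\mathrm{cost}_F(G)=O\big(W_{\mathrm{sw}(F)}(G)\big).\tag{2}$$
This network has constant depth and uses only integer sums and products.

### The Hard Host Construction

Let $(X_i)_{i\in I}$ be a finite family of nonempty connected node sets of $F$, with repetitions allowed. Put $S_a=\{i:a\in X_i\}$. The *contact graph* $Q$ has node set $I$, and makes $S_a\cup S_b$ a clique for every edge $ab$ of $F$. We assume that $Q$ is connected and has an edge.

Take sets $U_i$ of size $N$. The host $G_N$ has the nodes $(a,u)$ with $a\in V(F)$ and $u\in\prod_{i\in S_a}U_i$. Two nodes $(a,u)$ and $(b,u')$ are adjacent if $ab\in E(F)$ and $u,u'$ agree on $S_a\cap S_b$. The degree of $(a,u)$ is $\sum_{b\sim a}N^{|S_b\setminus S_a|}$, so
$$W_p(G_N)=\Theta(N^{\kappa_p}),\qquad \kappa_p=\max_{(a,b):\,ab\in E(F)}\big(|S_a|+p\,|S_b\setminus S_a|\big).\tag{3}$$

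**Lemma 3.** *If $\mathrm{tw}(Q)\ge k-1\ge1$, then $\mathrm{cost}_F(G_N)\ge N^k$ for every sufficiently large power of two $N$.*

*Proof.* We define inputs with different counts, and show that a cheaper network cannot separate them.

***Step 1: The inputs.*** Let $E_i$ be the set of edges of $Q$ at $i$. Identify $U_i$ with the direct sum of the even-weight subspace of $\mathbb F_2^{E_i}$ and a padding space. Write $u_i(e)$ for the coordinate of $u_i\in U_i$ at $e\in E_i$.

An edge of $G_N$ above $ab$ specifies $u_i$ for all $i\in S_a\cup S_b$. For $f\in E(Q)$, the input $x^f$ gives this edge the bit 1 exactly when
$$u_i(e)+u_j(e)=[e=f]\quad\text{for all }e=ij\text{ with }i,j\in S_a\cup S_b.\tag{4}$$
The input $x^0$ is defined in the same way, with all right sides equal to zero.

Every homomorphism $F\to G_N$ projects to a homomorphism $\psi:F\to F$. For fixed $\psi$, those that use only edges selected by $x^f$ are the solutions of an affine system over $\mathbb F_2$. The input $x^0$ gives the corresponding homogeneous system, which has at least as many solutions.

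Now let $\psi$ be the identity. Since $X_i$ is connected, all its nodes use the same value $u_i$. Adding (4) over all edges of $Q$ gives $0=1$, whereas the homogeneous system has a solution. Therefore
$$\hom(F,(G_N)_{x^0})>\hom(F,(G_N)_{x^f}).\tag{5}$$

***Step 2: The symmetries.*** Let $A_i$ be the alternating group on $U_i$. The product $\Gamma=\prod_iA_i$ acts on $G_N$ coordinatewise.

If distinct edges $f,f'$ meet at $i$, then translating $U_i$ by the indicator vector of $\{f,f'\}$ sends $x^f$ to $x^{f'}$. This translation consists of $N/2$ transpositions, so it lies in $A_i$. We can compose such translations along a path. Thus, if $f$ and $f'$ both have an end in a connected set $Y\subseteq I$, then
$$\gamma x^f=x^{f'}\quad\text{for some }\gamma\in\textstyle\prod_{i\in Y}A_i.\tag{6}$$

***Step 3: The wires.*** Consider an equivariant network with fewer than $N^k$ wires. For a unit $g$, let $Z(g)$ be the set of indices $i$ for which $A_i$ does not fix $g$. Each $A_i$ is normal in $\Gamma$, so $Z(\gamma g)=Z(g)$. We claim that every wire from $h$ to $g$ satisfies
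$$|Z(g)\cup Z(h)|<k.\tag{7}$$

Otherwise choose $k$ indices in this union, and let $H$ be the stabilizer of the wire in the product of the corresponding groups. It contains none of the $k$ factors.

If all its projections are proper, its index is at least $N^k$, because a proper subgroup of $A_i$ has index at least $N$. If it projects onto some $A_i$, then $H\cap A_i$ is a proper normal subgroup of the simple group $A_i$, and is therefore trivial. The index is then at least $N!/2\ge N^k$. In both cases the orbit of the wire has at least $N^k$ elements, a contradiction.

***Step 4: The induction.*** Take $\eta$ from Theorem 1. We prove in topological order that
$$g(x^0)=g(x^f)\quad\text{whenever }|Z(g)|<k\text{ and }f\text{ has an end in }\eta(Z(g)).$$
An input unit above $ab$ has $Z(g)=S_a\cup S_b$. The edge $f$ has an end outside this set, so it does not occur in (4), and the claim holds.

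For any other unit $g$, the group $\Gamma_g=\prod_{i\notin Z(g)}A_i$ fixes $g$ and permutes its incoming wires. Consider one orbit of these wires. They have a common tag, and their sources $h$ have a common set $Z(h)$. By (7), we can choose an edge $f'$ with an end in
$$\eta(Z(g)\cup Z(h))\subseteq\eta(Z(g))\cap\eta(Z(h)).$$
By (6), some $\gamma\in\Gamma_g$ sends $x^f$ to $x^{f'}$. The inductive hypothesis and (1) give
$$h(x^0)=h(x^{f'})=(\gamma^{-1}h)(x^f)$$
for every source $h$ in the orbit. Since $\gamma^{-1}$ permutes these sources, the orbit delivers the same multiset on both inputs. This holds for every orbit, so $g(x^0)=g(x^f)$.

The output unit has $Z(g)=\emptyset$. By (5), the network does not count $F$. ∎

## Theoretical Properties of the Line Graph Budget

We first settle the budget of the LGAN, and then turn to the higher budgets.

### The Expressive Power at the Cost of the LGAN

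**Theorem 3 (The exact limit of the line graph budget).** *For every pattern $F$, the following are equivalent.*

- *(a) $F$ has no $K_4$ minor and no induced cycle of length at least five.*
- *(b) $\mathrm{sw}(F)\le2$.*
- *(c) $\mathrm{cost}_F(G)=O(W(G))$.*
- *(d) $\mathrm{cost}_F(G)=o(W(G)^{5/4})$ as $W(G)\to\infty$.*

*The gap is sharp, since $\mathrm{cost}_{C_5}(G)=O(W(G)^{5/4})$.*

*Proof.* Equation (2) shows that (b) implies (c), and (c) clearly implies (d).

***(a) implies (b).*** We use induction on the number of nodes. Patterns with at most three nodes need only one bag. If $F$ has a separating clique, it is the union of two smaller connected induced subgraphs that meet in this clique. We join their decompositions at bags containing the clique.

Otherwise $F$ is 2-connected. Every 3-connected graph has a $K_4$ minor, so $F$ has a separator $\{u,v\}$. These two nodes are nonadjacent, and both have a neighbor in every component of $F-\{u,v\}$. Induced $u$–$v$ paths through different components form an induced cycle. Hence every induced $u$–$v$ path has length two.

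Each component $Y$ therefore contains a common neighbor $w$ of $u$ and $v$. It contains no second one $w'$, since a $w$–$w'$ path in $Y$ and a $u$–$v$ path through another component would give a $K_4$ minor. Consequently, no component of $Y-w$ is adjacent to both $u$ and $v$. The neighborhood of such a component would be a separating clique, so $Y=\{w\}$. The connected sets $\{u,w,v\}$ now form the bags of a decomposition.

***(d) implies (a).*** Suppose that $F$ has a $K_4$ minor, and take its branch sets as the $X_i$. Then $Q=K_4$ and $\kappa_2\le3$. Lemma 3 and (3) give cost at least $N^4=\Omega(W^{4/3})$.

Suppose instead that $F$ has an induced cycle of length at least five. Split its nodes into consecutive nonempty arcs $P_0,\dots,P_4$, and put $X_i=P_i\cup P_{i+1}$ for $i\in\mathbb Z_5$. Then $Q=K_5$. We have $|S_a|=2$ on the cycle and $|S_a|=0$ elsewhere. If $a$ is on the cycle, then $|S_b\setminus S_a|\le1$ for every neighbor $b$, because the cycle has no chord. Thus $\kappa_2\le4$, and the cost is at least $N^5=\Omega(W^{5/4})$.

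***The 5-cycle.*** We split by degrees, following Alon, Yuster, and Zwick (1997). Call a host node *heavy* if its degree exceeds $W^{1/4}$, and *light* otherwise. There are at most $W^{1/2}$ heavy nodes, and their degrees sum to at most $W^{3/4}$.

Treat separately the 32 ways to declare the positions $0,\dots,4$ of the cycle heavy or light. Use the bags $\{0,1,2\}$, $\{0,2,3\}$ and $\{0,3,4\}$, and let the tables contain the restrictions of the homomorphisms $C_5\to G$ of the declared type. The outer tables have size $O(W)$.

If some position is light, rotate the numbering so that it is position 2. A middle entry is then determined by a two-edge walk on positions $0,1,2$ and a neighbor of its light end. This gives $O(W\cdot W^{1/4})$ entries. If all positions are heavy, there are at most $W^{1/2}\cdot W^{3/4}$ entries. Lemma 2 completes the proof. ∎

The dichotomy passes to subgraph counts by the product argument of Curticapean, Dell, and Marx (2017). A *quotient* of $F$ is obtained by partitioning its nodes into independent sets and merging each set into one node.

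**Corollary 1.** *Equivariant networks count the subgraphs of $G_x$ isomorphic to $F$ at cost $O(W)$ if every quotient of $F$ satisfies (a). Otherwise they need cost $\Omega(W^{5/4})$ on infinitely many hosts.*

*Proof.* The subgraph count equals $\sum_{F'}\alpha_{F'}\hom(F',\cdot)$, where $F'$ ranges over the isomorphism types of quotients and every $\alpha_{F'}$ is nonzero. The functions $\hom(F',\cdot)$ are linearly independent. Both facts are given by Curticapean, Dell, and Marx (2017). The first yields the upper bound.

Suppose that some quotient violates (a), and build $G_N$ for it. In a categorical product $G_N\times Y$, let each edge inherit its bit from $G_N$. The subgraph counts on the two inputs differ by
$$\sum_{F'}\alpha_{F'}\big(\hom(F',(G_N)_{x^0})-\hom(F',(G_N)_{x^f})\big)\hom(F',Y).$$
By (5) and linear independence, this is nonzero for some $Y$ in a finite list that depends only on $F$. Steps 2–4 of Lemma 3 apply unchanged, with $\Gamma$ acting on the first factor. Finally, $W(G_N\times Y)\le W(G_N)W(Y)$. ∎

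### The Theoretical Connection to the Steiner Width

For higher budgets we have no list of forbidden subgraphs. We build the hard hosts from the metric of the pattern instead.

**Theorem 4 (The Steiner width nearly determines the exponent).** *There is an absolute constant $c>0$ such that every pattern $F$ with Steiner width $s$ and treewidth $t$ satisfies*
$$\frac{c\,s}{\log^2(2s)}\ \le\ \frac{c\,s}{\log(2t)\log(2s)}\ \le\ p(F)\ \le\ s.$$

*Proof.* The first inequality follows from $t\le s$, and the last from (2). We prove the middle one.

***Step 1: The family.*** Put $J=\lceil\log s\rceil$. For $0\le j\le J$, apply Theorem 2 with $D=2^{j-1}$. We obtain a random partition of $F$ whose clusters have diameter less than $2^j$. It separates the ends of any given edge with probability $O(\log(2t)/2^j)$. This follows by taking $\gamma=1/D$ when $1/D\le\gamma_0$, and is trivial otherwise.

Split each cluster into its connected components, which cuts no further edge. Then approximate the probabilities by rationals with a common denominator $M$. This gives $M$ partitions at each scale $j$, of which at most $\beta M/2^j$ cut any given edge, where $\beta=O(\log(2t))$.

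Let $(X_i)$ contain $2^j$ copies of every cluster of every partition at scale $j$. For every node $a$ and every neighbor $b$,
$$|S_a|=h:=M\sum_{j=0}^J2^j,\qquad |S_b\setminus S_a|\le\beta M(J+1).\tag{8}$$
The contact graph $Q$ is connected, because $F$ is connected and no $S_a$ is empty. It has an edge, because the clusters at scale 0 are single nodes.

***Step 2: The treewidth of $Q$.*** Let $(Y_\tau)$ be any tree decomposition of $Q$, and put $B_\tau=\{a:S_a\subseteq Y_\tau\}$. For each edge $ab$, the clique $S_a\cup S_b$ lies in some $Y_\tau$. The indices $\tau$ with $a\in B_\tau$ form an intersection of subtrees. Hence $(B_\tau)$ is a tree decomposition of $F$, and some bag $B_\tau=\{a_1,\dots,a_z\}$ has $\mathrm{st}(B_\tau)\ge s$.

For $i\ge2$, let $r_i$ be the distance from $a_i$ to $\{a_1,\dots,a_{i-1}\}$. The corresponding shortest paths connect the bag, so $\sum_i r_i\ge s$.

The node $a_1$ and the nodes $a_i$ with $r_i\ge2^j$ are pairwise at distance at least $2^j$. They therefore lie in different clusters of every partition at scale $j$. All copies of these clusters belong to $Y_\tau$, so
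$$|Y_\tau|\ \ge\ h+M\sum_{i\ge2}\ \sum_{\substack{0\le j\le J\\2^j\le r_i}}2^j\ \ge\ h+M\sum_{i\ge2}\min(r_i,2^J)\ \ge\ h+Ms.$$

***Step 3: The comparison.*** Lemma 3 now gives $\mathrm{cost}_F(G_N)\ge N^{h+Ms}$. By (3) and (8), $W_p(G_N)=O(N^{h+p\beta M(J+1)})$. A cost of $O(W_p)$ therefore requires $p\ge s/(\beta(J+1))$. ∎

By (8), the same lower bound holds for the more generous budget $n(1+\max_v d_v)^p$.

**Corollary 2.** *The exponents $p(F)$ are bounded on a class of patterns if and only if the class has bounded connected treewidth.*

*Proof.* Bounded connected treewidth bounds the Steiner width, and hence $p(F)$. Conversely, a bound on $p(F)$ bounds $s=\mathrm{sw}(F)$ by Theorem 4, and therefore bounds the treewidth.

Consider a geodesic cycle of length $g$, meaning that its internal distances equal those in $F$. Take a bag of an optimal decomposition that is balanced for this cycle. Its nodes are pairwise within distance $s$, so it meets the cycle within an arc of at most $2s+1$ nodes. Hence $g-2s-1\le g/2$, that is, $g\le4s+2$. Diestel and Müller (2018) proved that connected treewidth is bounded by a function of the treewidth and the maximum length of a geodesic cycle. ∎

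### The Tightness Analysis

Theorem 3 might suggest that $p(F)$ always equals the Steiner width. We show that this fails by more than any constant factor. The construction uses recursive diamond graphs, familiar from online Steiner trees (Imase and Waxman 1991). The network counts different homomorphisms through different decompositions, which is the idea behind submodular width (Marx 2013).

**Theorem 5 (An unbounded factor is necessary).** *For every integer $\ell\ge2$, there is a pattern $F$ with $p(F)\le(24/\ell)\,\mathrm{sw}(F)$.*

*Proof.* Put $\lambda=2^\ell$ and $b_j=\ell\,2^{\ell-j+1}$, so that $b_j2^{j-1}=\ell\lambda$.

***Step 1: The pattern.*** Let $D_0$ be an edge with its two *ends*. For $1\le j\le\ell$, the graph $D_j$ joins two ends by $b_j$ parallel *branches*. Each branch consists of two copies of $D_{j-1}$ in series, which meet at its *midpoint*.

Let $D=D_\ell$, and call one of its ends the root $r$. The copies of $D_j$ in this recursion are the *diamonds of level $j$*. Number all diamonds of positive level by $\delta=1,\dots,R$, and let $M_\delta$ be the set of midpoints of the branches of diamond $\delta$.

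Let $q$ be large in terms of $\ell$, and put
$$\Lambda=\Big\{z\in\mathbb Z_q^R:\sum_\delta z_\delta=0\Big\},\qquad \nu=|\Lambda|=q^{R-1}.$$
Every axis-parallel line of $\mathbb Z_q^R$ contains exactly one $z\in\Lambda$. We name the line $(z,\delta)$, where $\delta$ is its direction.

The pattern $F$ contains a copy $D^z$ of $D$ for each $z\in\Lambda$, with all roots identified. It also has a new node for each *point* $y\in\mathbb Z_q^R$. For every line $(z,\delta)$ through $y$, join $y$ to each node of $M_\delta^z$ by a new path of length $\lambda$, called a *leg*. The *spider* of $y$ consists of $y$ and the inner nodes of its legs. The spiders are disjoint, and their size depends only on $\ell$. Every node of $F$ is within distance $2\lambda$ of $r$.

We will show that $\mathrm{sw}(F)\ge\ell\lambda\nu/6$ and $p(F)\le4\lambda\nu$.

***Step 2: The Steiner width.*** Say that a node set $B$ *blocks* the line $(z,\delta)$ if $M_\delta^z\subseteq B$. We first show that
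$$\mathrm{st}(B)\ge\frac{\ell\lambda}{2}\cdot\#\{\text{blocked lines}\}.\tag{9}$$

The *territory* of a branch consists of its edges and the legs attached to its inner nodes. Any two territories are nested or edge-disjoint.

Fix a tree containing $B$. Consider the diamond of a blocked line, and let $j$ be its level. For each of its midpoints, the tree contains a path to another of its midpoints. Keep the first $2^{j-1}$ edges of this path. They lie in the territory of the starting branch, since leaving it requires reaching an end of the diamond or traversing a whole leg.

This diamond has $\ell-j$ ancestors in the recursion. For each ancestor, at most one kept path can meet the territories of its branches. Such a path is too short to traverse a leg, so it enters these territories only through the two ends of the diamond. It therefore meets at most two of them.

Discard the diamond's own paths in these at most $2(\ell-j)\le b_j/2$ territories. After we do this for all blocked lines, the remaining paths are edge-disjoint. Each blocked line retains at least $(b_j/2)2^{j-1}=\ell\lambda/2$ edges, which proves (9).

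Now take any tree decomposition of $F$, and a bag $B$ that is balanced for the points. Suppose that $\mathrm{st}(B)<\ell\lambda\nu/6$. Then $|B|\le\ell\lambda\nu$, and fewer than $\nu/3$ lines are blocked.

Choose two independent uniform points, and transform the first into the second one coordinate at a time. Each of the $R+1$ visited points is uniform, and each line used is uniform among the $\nu$ lines of its direction. The probability that $B$ meets a visited spider or blocks a used line is less than
$$\frac{(R+1)\ell\lambda}{q}+\frac13<\frac12 .$$
Otherwise the two points are connected in $F-B$. But balance means that they are connected with probability at most $1/2$, a contradiction. Thus $\mathrm{sw}(F)\ge\ell\lambda\nu/6$.

***Step 3: An entropy inequality.*** Fix a graph of maximum degree at most $\Delta$ and a non-isolated node $v$. Let $\Omega$ be the set of homomorphisms from $D$ to this graph that send $r$ to $v$. Define weights $w_\delta$ by spreading a total weight of $1/\ell$ evenly over the diamonds of each level. Writing $\mathsf H$ for entropy, we claim that every random $\psi\in\Omega$ satisfies
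$$\sum_\delta w_\delta\,\mathsf H(\psi|_{M_\delta})\le3\lambda\log\Delta.\tag{10}$$

Independently of $\psi$, choose a path between the ends of $D$ as follows. Pick a uniform branch, and continue recursively in its two halves. Every such path has $\lambda$ edges and starts at $r$. Hence $\psi$ has entropy at most $\lambda\log\Delta$ on any subset of its nodes.

Reveal the chosen midpoints from the top level downward. Suppose that we reach a diamond $\delta$ of level $j$, having revealed the set $P$. By subadditivity,
$$\frac1{b_j}\sum_{a\in M_\delta}\mathsf H\big(\psi(a)\,\big|\,\psi|_P\big)\ \ge\ \frac{\mathsf H(\psi|_{M_\delta})-\lambda\log\Delta}{b_j}.$$
The path visits $2^{\ell-j}$ diamonds of level $j$, and all diamonds of this level are equally likely to be visited. Let $e_j$ be the average of $\mathsf H(\psi|_{M_\delta})$ over level $j$. Since $2^{\ell-j}/b_j=1/(2\ell)$, the chain rule gives
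$$\lambda\log\Delta\ \ge\ \frac1{2\ell}\sum_{j=1}^{\ell}(e_j-\lambda\log\Delta),$$
which is (10).

Next choose a distribution on $\Omega$ that maximizes the left side of (10). By strict concavity, its marginals $\mu_\delta$ on the sets $M_\delta$ are unique. They are therefore preserved by isomorphisms of the rooted graph.

The derivative of the objective toward the point mass at any $\psi\in\Omega$ is
$$\sum_\delta w_\delta\Big(\log\frac1{\mu_\delta(\psi|_{M_\delta})}-\mathsf H(\mu_\delta)\Big).$$
This cannot be positive, so in particular none of these probabilities vanishes. The integers $c_\delta(\psi)=\lceil\log(1/\mu_\delta(\psi|_{M_\delta}))\rceil$ thus satisfy
$$\sum_\delta w_\delta\,c_\delta(\psi)\le3\lambda\log\Delta+1\qquad\text{for every }\psi\in\Omega.\tag{11}$$

***Step 4: The network.*** For each $\Delta=1,2,4,\dots$, we count the homomorphisms whose image has its largest $G$-degree in $(\Delta/2,\Delta]$. Let $n_\Delta$ be the number of nodes with such a degree, and skip $\Delta$ if $n_\Delta=0$.

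Let $G'$ be the subgraph induced by the nodes of degree at most $\Delta$. Let $U$ be the set of nodes within distance $2\lambda$ in $G'$ of one of the $n_\Delta$ nodes. Then $|U|\le n_\Delta(1+\Delta)^{2\lambda}$. Every homomorphism to be counted maps into $G'$ and sends $r$ into $U$.

For any $\varphi:F\to G'$ with $\varphi(r)\in U$, apply Step 3 to $G'$ and $v=\varphi(r)$, and put
$$C_\delta(\varphi)=\sum_{z\in\Lambda}c_\delta(\varphi|_{D^z}),\qquad K=\nu(3\lambda\log\Delta+1).$$
By (11), some $\delta$ has $C_\delta(\varphi)\le K$. We assign $\varphi$ to the least such $\delta$.

The value $C_\delta(\varphi)$ depends only on the restriction of $\varphi$ to $B_\delta=\{r\}\cup\bigcup_zM_\delta^z$. For a fixed root image, a restriction with $C_\delta\le K$ has probability at least $2^{-K}$ under $\mu_\delta^{\otimes\nu}$. There are consequently at most $|U|\,2^K$ such restrictions.

We now give a decomposition for each direction $\delta$. Its central bag is $B_\delta$. For each $e\in\mathbb Z_q$, it has a child bag
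$$B_{\delta,e}=B_\delta\cup\bigcup_{z:\,z_\delta=e}V(D^z).$$
For each point $y$ with $y_\delta=e$, this bag in turn has a child that adds the spider of $y$. This is a tree decomposition, because the legs of $y$ in direction $\delta$ end in $B_\delta$, while its other legs end in copies $D^z$ with $z_\delta=y_\delta$.

Each bag adds at most $A\nu/q$ nodes to $B_\delta$, where $A$ depends only on $\ell$. All added nodes are joined to $B_\delta$ by paths inside the bag. Let the tables contain the restrictions of all $\varphi:F\to G'$ with $\varphi(r)\in U$ and $C_\delta(\varphi)\le K$. They are invariant, and each has at most $|U|\,2^K\Delta^{A\nu/q}$ entries. A homomorphism is consistent with all the tables exactly when it satisfies these conditions.

Apply Lemma 2 with polynomial weights. Give an entry of $B_{\delta,e}$ the weight
$$\prod_{z:\,z_\delta=e}\ \prod_{\delta'}\xi_{\delta'}^{\,c_{\delta'}(\varphi|_{D^z})},$$
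and give all other entries weight 1. In addition, multiply an entry's weight by $\xi_0$ if it uses a node of degree greater than $\Delta/2$.

A final unit adds the coefficients of the monomials that contain $\xi_0$ and have degree greater than $K$ in every $\xi_{\delta'}$ with $1\le\delta'<\delta$. This counts exactly the homomorphisms into $G_x$ assigned to $\Delta$ and $\delta$.

Summing over both parameters yields $\hom(F,G_x)$ at cost
$$O\Big(\sum_\Delta n_\Delta\,\Delta^{\,2\lambda+3\lambda\nu+A\nu/q}\Big)=O(W_{4\lambda\nu}(G))$$
when $q$ is large. Hence $p(F)\le4\lambda\nu\le(24/\ell)\,\mathrm{sw}(F)$. ∎

## Conclusion

For equivariant networks that read one bit per edge, we found exactly which connected patterns can be counted at the cost of the LGAN. Any further pattern raises the worst-case cost from $W$ to at least order $W^{5/4}$. For iterated line graphs, the Steiner width gives the exponent of every pattern up to two logarithmic factors, but not up to a constant factor. The exact growth of this ratio remains open, as does the corresponding classification when only the nodes carry inputs.
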